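\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[letterpaper,margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dc}{\delta_{\square}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\Anc}{Anc}

\begin{document}
\allowdisplaybreaks

\title[Testing for a Latent Linear Order]{Testing Random Graphs for a Latent Linear Order: the Optimal Rate in Cut Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
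A graphon is Robinson if its values decrease away from the diagonal. Such graphons are the standard model for networks whose vertices have a hidden linear order. We study the problem of testing, from one graph on $n$ vertices, whether the generating graphon is Robinson. The null hypothesis contains all Robinson graphons, and the alternative contains all graphons at cut distance at least $\varepsilon$ from them. We prove that the minimax separation is exactly of order $n^{-1/2}$, and we give a polynomial-time test with separation $O(n^{-1/2}\log(n)^7)$. The lower bound holds at every Robinson graphon that is not almost everywhere $\{0,1\}$-valued. Thus the fast boundary decay studied by Janssen, Lin and Smith, which speeds up ordering, does not speed up testing in cut distance. The main tool is a sampling theorem: for every graphon, its distance to the Robinson class and the distance of its sample to that class agree with high probability, up to a constant factor and an additive error of order $n^{-1/2}$. The results extend to sparse graphs with known sparsity parameter $\rho$, with $n^{-1/2}$ replaced by $(n\rho)^{-1/2}$.
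\end{abstract}

\maketitle

\section{Introduction}

A seriation algorithm takes a graph and arranges its vertices on a line, so that adjacent vertices tend to be close. It returns an ordering whether or not the graph has any linear structure. Before reading that ordering as a chronology, one would like to know whether the data are compatible with a hidden line. This paper determines how well that question can be answered.

We use the language of graphons, which are symmetric measurable functions $w:[0,1]^2\to[0,1]$. Given $n$ and a sparsity parameter $\rho\in[1/n,1]$, we write $G\sim\rho w$ for the random graph on $[n]$ obtained in two steps:
\begin{enumerate}
\item Draw latent positions $U_1,\dots,U_n$ independently and uniformly from $[0,1]$.
\item Join each pair $i<j$, independently, with probability $\rho\,w(U_i,U_j)$.
\end{enumerate}
The graph is observed and $\rho$ is known. The usual dense model is $\rho=1$. The diagonal of $w$ does not affect $G$, and we always set $w(x,x)=1$. A graphon is \emph{Robinson} if
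\begin{equation}\label{eq:rob}
w(x,z)\le\min\{w(x,y),w(y,z)\}\qquad\text{whenever }x\le y\le z.
\end{equation}
Let $\cR$ be the set of Robinson graphons and let $\dc$ be the cut distance, whose definition includes an optimization over relabelings (see Section~\ref{sec:notation}). Our problem is to test
\begin{equation}\label{eq:problem}
H_0:\ w\in\cR\qquad\text{against}\qquad H_1:\ \dc(w,\cR)\ge\varepsilon .
\end{equation}
The cut distance is the natural choice when the alternative is unrestricted. There are $\{0,1\}$-valued graphons at constant $L^1$ distance from $\cR$ whose samples on $n$ vertices are indistinguishable from Erd\H{o}s--R\'enyi graphs.

Janssen, Lin and Smith \cite{JLS} recently proposed a polynomial-time statistic for testing the Robinson property. They bound it under the null hypothesis, assuming that $w$ vanishes like a power at the boundary of its support and that a coarse ordering is available. This leaves three questions. Is there a tractable test that is valid for every Robinson graphon? Does it have power against every graphon that is far from Robinson? How small can $\varepsilon$ be?

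\subsection{Main Contributions}

We answer all three questions. No smoothness, decay or identifiability condition is imposed under either hypothesis, and no initial ordering is needed.

\subsection*{The Optimal Rate}

The following is a special case of Theorems~\ref{thm:test} and~\ref{thm:lower}.

\begin{theorem}\label{thm:intro1}
There is a universal constant $C$ such that the following hold for $n\ge5$ and known $\rho\in[1/n,1]$.
\begin{enumerate}
\item If $\varepsilon\ge C/\sqrt{n\rho}$, some test for \eqref{eq:problem} has both error probabilities at most $0.01$.
\item Let $w_0$ be any Robinson graphon with $\Psi=\iint w_0(1-w_0)>0$. If $\varepsilon\le\Psi^2/(2000\sqrt{n\rho})$, every test of $w=w_0$ against $H_1$ has worst-case error probabilities summing to at least $4/5$.
\end{enumerate}
\end{theorem}

In the dense model, therefore, order $\varepsilon^{-2}$ vertices are necessary and sufficient. Part (2) covers the graphons of \cite{JLS} with any decay rate $0<\alpha<1$. For those graphons, \cite{JLS} obtains ordering rates close to $n^{-1/(1+\alpha)}$. The testing rate remains $n^{-1/2}$.

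\subsection*{A Polynomial-Time Test}

The test in Theorem~\ref{thm:intro1} optimizes over all orderings. This can be avoided at a logarithmic cost. The full statement is Theorem~\ref{thm:poly}.

\begin{theorem}\label{thm:intro2}
Let $n$ be sufficiently large, and let $\rho$ be known with $n\rho\ge\log(n)^2$. A randomized polynomial-time test solves \eqref{eq:problem} for $\varepsilon=24\log(n)^7/\sqrt{n\rho}$, with both error probabilities $O(n^{-10})$.
\end{theorem}

The test also outputs a Robinson matrix and an upper confidence bound on its cut distance to $w$. The bound is valid whether or not $w$ is Robinson.

\subsection*{A Sampling Theorem}

The main statistical difficulty is overfitting. A sample has $n!$ orderings, and one of them might look Robinson even though $w$ is far from $\cR$. The general sampling lemma for graphons rules this out only at distances of order $1/\sqrt{\log n}$. We rule it out down to order $n^{-1/2}$. The following is the dense Robinson case of Theorem~\ref{thm:sampling}.

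\begin{theorem}\label{thm:intro3}
Let $w$ be any graphon, let $G\sim w$ have $n\ge2$ vertices, and let $1\le t\le n$. With probability at least $1-e^{-t}$,
\[
\tfrac1{23}\,\dc(w,\cR)-O\big(\sqrt{t/n}\big)\ \le\ \dc(G,\cR)\ \le\ \dc(w,\cR)+O\big(\sqrt{t/n}\big).
\]
\end{theorem}

The same holds for any class of graphons whose rows have uniformly bounded total variation, with error terms that depend on the bound. This gives tests with separation $O(n^{-1/2})$, though not efficient algorithms, for other one-dimensional models, such as graphons with a given Lipschitz constant.

\subsection{Related Work}

Chuangpishit et al.\ \cite{CGHJK} introduced a parameter $\Gamma$ to recognize graphs with a linear embedding. Ghandehari and Janssen \cite{GJ} showed that a labeled graphon is within $14\,\Gamma(w)^{1/7}$ of a Robinson graphon in cut norm. They used this to characterize the convergent graph sequences with Robinson limits. Ghandehari and Mishura \cite{GM} introduced a simpler parameter $\Lambda$ with similar properties. To apply either parameter to an unlabeled graph, one has to choose an ordering. The statistic of \cite{JLS} is a version of $\Lambda$ evaluated at an estimated ordering. That paper proves bounds under the null hypothesis and discusses power against localized violations in a remark.

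Lov\'asz and Szegedy \cite{LS} observed that every graphon property can be tested in cut distance, with separation $O(1/\sqrt{\log n})$. Their argument bounds $\dc(w,G)$, which can really be of that order \cite{KV}. We know of no better published separation for \eqref{eq:problem}. For \emph{labeled} kernels, polynomial sampling bounds for the cut norm appear in \cite{AFKK,RV}. The upper bound in Theorem~\ref{thm:intro3} uses the method of \cite{RV}. The lower bound must handle a labeling chosen after the sample is seen, and it needs a different argument.

Noisy seriation has been analyzed under conditions that make the ordering recoverable \cite{JS,GIV,IGV,JLS}, for Toeplitz and related latent position models \cite{BCV}, and for errors that are small in every entry \cite{CS}. A test of $H_0$ must also work when the ordering is not recoverable. We therefore look for an ordering that fits, which need not be close to the true one.

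Our algorithm borrows several ideas. McConnell \cite{McC} expressed the consecutive-ones property as a two-colouring problem on ordered pairs. Rounding a tournament by random pivots is due to Ailon, Charikar and Newman \cite{ACN}. Choosing weights subject to a spectral constraint is common in robust statistics; see \cite{CSV}. Finally, the second moment calculation in our lower bound is of the kind used for block models in \cite{BMNN}.

\subsection{Guide to Paper}

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:sampling} proves the sampling theorem, and Section~\ref{sec:ordering} presents and analyzes the ordering algorithm. These two sections can be read independently. Section~\ref{sec:applications} derives the tests and proves the lower bound.

\section{Notation}\label{sec:notation}

\subsection{General Notation}

All constants hidden by $O(\cdot)$ are universal. We write $a_+=\max\{a,0\}$ and $a\wedge b=\min\{a,b\}$. These operations, absolute values and inequalities apply to vectors and matrices entrywise. For a matrix $F$, we write $F_x$ for row $x$, $F[S,T]$ for a submatrix, and $F[S]=F[S,S]$. The operator norm is $\|F\|$, and $\|F\|_1$ is the sum of the absolute values of the entries.

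Let $A$ be the adjacency matrix of $G\sim\rho w$. Throughout,
\[
M_{ij}=A_{ij}/\rho\ \ (i\ne j),\qquad M_{ii}=1,\qquad P_{ij}=w(U_i,U_j),\qquad E=M-P .
\]
Given the positions, the variables $E_{ij}$ with $i<j$ are independent and centered. Their absolute values and their variances are at most $1/\rho$.

\begin{defn}[Cut Distance]
For a bounded kernel $F$ on a probability space $(\Omega,\mu)$, set
\[
\|F\|_\square=\sup_{f,g:\Omega\to[-1,1]}\iint F(x,x')g(x)f(x')\,d\mu(x)\,d\mu(x').
\]
For kernels $u,v$ on two probability spaces, $\dc(u,v)$ is the infimum of $\|u(x,x')-v(y,y')\|_\square$ over all couplings $\mu(dx,dy)$ of the spaces. For a class $\cC$, set $\dc(u,\cC)=\inf_{v\in\cC}\dc(u,v)$.
\end{defn}

This norm is within a factor $4$ of the version defined by indicator functions, and $\dc$ satisfies the triangle inequality \cite{Jan}. Square matrices, and graphs through their adjacency matrices, are kernels with respect to the uniform probability measure. In particular, $\|F\|_\square\le\min\{\|F\|_1/N^2,\|F\|/N\}$ for an $N\times N$ matrix.

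\subsection{Classes of Graphons}

For $B\ge1$, let $\cV_B$ be the set of graphons $u$ such that $u(\cdot,y)$ has total variation at most $B$ for every $y$. The rows of a Robinson graphon are unimodal, so $\cR\subset\cV_2$.

For an ordering $\sigma$ of a finite set, $\cR_\sigma$ is the polytope of symmetric matrices that have entries in $[0,1]$, have unit diagonal, and satisfy \eqref{eq:rob} in the order $\sigma$. Each such matrix defines a step graphon in $\cR$.

\subsection{Standard Tools}

Let $\nu,\nu'$ be probability measures on $[0,1]$, with Kolmogorov distance $d_{\rm Kol}=\sup_a|\nu[0,a]-\nu'[0,a]|$. Let $(s,t)$ be their monotone coupling. Every function $h$ of bounded variation satisfies
\begin{equation}\label{eq:mono}
\E|h(s)-h(t)|\le d_{\rm Kol}\cdot{\rm TV}(h).
\end{equation}
This is immediate for indicators of half-lines. It extends to monotone $h$ by integrating over level sets, and then to all $h$ by the Jordan decomposition.

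We use the Bernstein, McDiarmid, symmetrization and contraction inequalities as in \cite{BLM}. We also use the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality: the empirical measure of $k$ independent points is at Kolmogorov distance more than $a$ from their law with probability at most $2e^{-2ka^2}$.

The matrix Bernstein inequality \cite{Tro} is used in the following form. Let $X_k$ be independent centered $N\times N$ matrices with $\|X_k\|\le a$. Suppose that $\|\sum_k\E X_kX_k^\top\|$ and $\|\sum_k\E X_k^\top X_k\|$ are at most $v$. Then, with probability at least $1-N^{-11}$,
\begin{equation}\label{eq:bern}
\Big\|\sum_kX_k\Big\|=O\big(\sqrt{v\log N}+a\log N\big).
\end{equation}

\section{Sampling Bounds}\label{sec:sampling}

In this section $w$ is an arbitrary graphon. We show that a sample which is close to $\cV_B$ is also close to $w$ itself.

The idea is to split the sample into two random halves. If the sample fits a one-dimensional model, then the halves can be matched along the fitted line so that matched vertices have similar rows. This conclusion no longer mentions the fitted model, and it is preserved when matchings are averaged. Fixing one half and averaging over the other then couples the fixed half with all of $[0,1]$.

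\subsection{Matching Two Halves}

Let $n=2k$. For each $a\in[k]$, toss an independent fair coin to place one of the vertices $2a-1,2a$ in $I$ and the other in $J$. For a coupling $\pi$ of the uniform measures on $I$ and $J$, define
\[
\kappa(\pi)=\sup_{|f|,|g|\le1}\ \sum_{i\in I,\,j\in J}\pi(i,j)\,g(i,j)\,\frac1n\sum_{l=1}^n(P_{il}-P_{jl})f(l).
\]
If the inner average is taken over only one of the halves, the supremum is at most $2\kappa(\pi)$.

\begin{lemma}\label{lem:match}
There is a random coupling $\pi$ with $\E\kappa(\pi)\le4\,\E\dc(P,\cV_B)+O(B/\sqrt n)$.
\end{lemma}

\begin{proof}
Without looking at the coins, choose $u\in\cV_B$ and a coupling $\mu$ of $[n]$ with $[0,1]$ under which
\[
r:=\|P-u\|_\square\le\dc(P,\cV_B)+1/n .
\]
The choice can be made measurably, by keeping it constant on each cell of a sufficiently fine finite partition of the possible values of $P$. Let $\nu_i$ be the law of the position coupled to $i$. Let $\nu_I,\nu_J$ be the averages of these laws over the two halves. Then
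\[
\nu_I-\nu_J=\frac1k\sum_a\xi_a(\nu_{2a-1}-\nu_{2a}),
\]
where the $\xi_a$ are independent signs.

We claim that $\E\,d_{\rm Kol}(\nu_I,\nu_J)\le4/\sqrt k$. By Jensen's inequality it is enough to treat point masses $\nu_i$. In that case $\sup_t|\sum_a\xi_a\nu_{2a}[0,t]|$ is bounded by the largest absolute value of a simple random walk of length $k$. Its mean is at most $2\sqrt k$ by Doob's inequality. The odd indices are treated in the same way.

Let $(s,t)$ be the monotone coupling of $\nu_I$ and $\nu_J$. Draw $i$ given $s$ so that $(i,s)$ has law $2\mu|_{I\times[0,1]}$, and draw $j\in J$ given $t$ likewise. Let $\pi$ be the law of $(i,j)$. For an independent pair $(l,z)\sim\mu$, write
\[
P_{il}-P_{jl}=\big(P_{il}-u(s,z)\big)+\big(u(s,z)-u(t,z)\big)+\big(u(t,z)-P_{jl}\big).
\]
Multiply by $g(i,j)f(l)$ and integrate. In the first term we may replace $g$ by its conditional mean given $(i,s)$, so this term contributes at most $2r$. The same holds for the third. By \eqref{eq:mono}, the second contributes at most $B\,d_{\rm Kol}(\nu_I,\nu_J)$. Taking expectations proves the lemma.
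\end{proof}

\begin{lemma}\label{lem:average}
For any random coupling $\pi$, we have $\E\dc(w,P)\le\frac{11}2\,\E\kappa(\pi)+4/\sqrt k$.
\end{lemma}

\begin{proof}
Write $\kappa=\kappa(\pi)$. Index each half by $[k]$, using the pair number. Let $X_1,\dots,X_k$ and $Y_1,\dots,Y_k$ be the positions in $I$ and $J$. These $2k$ variables are independent and uniform. Given $Y=(Y_j)$, define a measure on $[0,1]\times[k]$ by
\[
\bar\pi(S\times\{j\})=\E\Big[\sum_i\pi(i,j)\one_{\{X_i\in S\}}\ \Big|\ Y\Big].
\]
Both marginals are uniform, so we may use $\bar\pi$ to bound $\dc(w,P[J])$.

Fix $Y$ and test functions $f,g:[0,1]\times[k]\to[-1,1]$. The point is that these functions do not depend on $X$. We integrate
\[
w(x,x')-w(Y_j,Y_{j'})=\big(w(x,x')-w(Y_j,x')\big)+\big(w(x',Y_j)-w(Y_{j'},Y_j)\big)
\]
against $g(x,j)f(x',j')\,d\bar\pi\,d\bar\pi$, and call the two integrals $T_1$ and $T_2$.

Let $\bar g(j)$ be the conditional mean of $g$ given $j$ under $\bar\pi$. Then
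\[
T_2=\E\Big[\sum_{i,j'}\pi(i,j')f(X_i,j')\,\frac1k\sum_j\big(w(X_i,Y_j)-w(Y_{j'},Y_j)\big)\bar g(j)\ \Big|\ Y\Big]\le2\,\E[\kappa\mid Y].
\]
Next let $\bar f(x')$ be the conditional mean of $f$ given $x'$, and set
\[
h(x)=\int_0^1w(x,x')\bar f(x')\,dx',\qquad\hat h(x)=\frac1k\sum_lw(x,X_l)\bar f(X_l).
\]
We have
\[
T_1=\E\Big[\sum_{i,j}\pi(i,j)g(X_i,j)\big(h(X_i)-h(Y_j)\big)\ \Big|\ Y\Big].
\]
With $\hat h$ in place of $h$, this expression is at most $2\E[\kappa\mid Y]$. Since $\pi$ has uniform marginals, the replacement costs at most
\[
\frac1k\sum_i\E\big[|\hat h-h|(X_i)\mid Y\big]+\frac1k\sum_j\E\big[|\hat h-h|(Y_j)\mid Y\big]\le\Big(\frac1{\sqrt k}+\frac2k\Big)+\frac1{\sqrt k}.
\]
The terms $1/\sqrt k$ are variance bounds, and $2/k$ accounts for the summand $l=i$. Hence
\[
\dc(w,P[J])\le4\,\E[\kappa\mid Y]+4/\sqrt k .
\]

Finally, couple $l\in[n]$ with $j\in J$ as follows. With probability $1/2$ draw $(l,j)$ from $\pi$, and otherwise take $l=j$ uniform on $J$. In the decomposition $P_{ll'}-P_{jj'}=(P_{ll'}-P_{jl'})+(P_{l'j}-P_{j'j})$, the two terms have cut norms at most $\kappa/2$ and $\kappa$. So $\dc(P,P[J])\le3\kappa/2$, and the triangle inequality finishes the proof.
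\end{proof}

\subsection{The Sampling Theorem}

\begin{theorem}\label{thm:sampling}
There is a universal constant $C$ with the following property. Let $w$ be any graphon, and let $\cC\subset\cV_B$ be nonempty, where $B\ge1$. For $n\ge2$, $\rho\in[1/n,1]$ and $1\le t\le n$, set
\[
\varepsilon_n=C\Big(\frac{B+\sqrt t}{\sqrt n}+\frac1{\sqrt{n\rho}}\Big).
\]
With probability at least $1-e^{-t}$, we have both
\begin{equation}\label{eq:cert}
\dc(w,M)\le22\,\dc(M,\cV_B)+\varepsilon_n
\end{equation}
and
\begin{equation}\label{eq:twosided}
\tfrac1{23}\,\dc(w,\cC)-\varepsilon_n\le\dc(M,\cC)\le\dc(w,\cC)+\varepsilon_n .
\end{equation}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:match} and~\ref{lem:average} give
\begin{equation}\label{eq:exp1}
\E\dc(w,P)\le22\,\E\dc(P,\cV_B)+O(B/\sqrt n)
\end{equation}
for even $n$. Deleting one vertex moves $P$ by at most $2/n$ in cut distance, so the bound also holds for odd $n$.

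In the other direction, take $u\in\cC$ and a coupling of $w$ with $u$. Draw independent pairs $(U_i,U_i')$ from this coupling, and set $P'_{ij}=u(U'_i,U'_j)$. Lemma~\ref{lem:cutsample} in the appendix gives $\E\|P-P'\|_\square\le\|w-u\|_\square+17/\sqrt n$. Applying \eqref{eq:mono} in each coordinate, and then the DKW inequality, gives $\E\dc(P',u)=O(B/\sqrt n)$. Optimizing over $u$ and the coupling, we obtain
\begin{equation}\label{eq:exp2}
\E\dc(P,\cC)\le\dc(w,\cC)+O(B/\sqrt n).
\end{equation}

Changing one $U_i$ changes each of $\dc(w,P)$, $\dc(P,\cV_B)$ and $\dc(P,\cC)$ by at most $2/n$. By McDiarmid's inequality, all three are within $O(\sqrt{t/n})$ of their means, except with probability $e^{-t}/2$.

For fixed sign vectors $f,g$, the sum $\sum_{i,j}E_{ij}g_if_j$ has conditional variance at most $2n^2/\rho$, and its independent summands are bounded by $2/\rho$. We apply Bernstein's inequality and a union bound over the $4^n$ choices of signs. Since $t\le n$, this gives
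\[
\|E\|_\square=O\big((n\rho)^{-1/2}+(n\rho)^{-1}\big)=O\big((n\rho)^{-1/2}\big),
\]
except with probability $e^{-t}/2$.

Now \eqref{eq:exp1} yields \eqref{eq:cert}, and \eqref{eq:exp2} yields the upper bound in \eqref{eq:twosided}. The lower bound follows from $\dc(w,\cC)\le\dc(w,M)+\dc(M,\cC)\le23\,\dc(M,\cC)+\varepsilon_n$.
\end{proof}

\section{Ordering Algorithm}\label{sec:ordering}

By \eqref{eq:cert}, any good Robinson fit to the data shows that $w$ is close to $\cR$, however the fit was found. It remains to find a good fit efficiently under the null hypothesis.

Throughout this section $w\in\cR$, $n\rho\ge\log(n)^2$, and $n$ exceeds a universal constant. Set
\[
N=\lfloor n/2\rfloor,\quad V_1=\{1,\dots,N\},\quad V_2=\{N+1,\dots,2N\},\quad m=\Big\lceil C_0\sqrt{N\log(N)/\rho}\,\Big\rceil .
\]
Here and below, $C_0,C_1,C_2\ge1$ are sufficiently large universal constants, chosen in that order. Note that $\sqrt N\le m\le N$ and $\log(N)/\rho\le m^2/(C_0^2N)$. We write $x\prec y$ when $U_x<U_y$, and call this the \emph{true order}. Our goal is an ordering $\sigma$ of $V_2$ for which
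\[
R:=P[V_2]
\]
is close to $\cR_\sigma$.

\subsection{Main Ordering Algorithm}

The algorithm rests on one observation. If $y$ lies between $x$ and $z$, then $P_y\ge P_x\wedge P_z$. A clear violation of this inequality shows that $x$ and $z$ are on the same side of $y$. Such statements are parity constraints on the pairwise comparisons, so they can be solved efficiently. A single false constraint can make the system inconsistent, however. We must therefore denoise the rows in a way that creates no false constraints.

For a doubly stochastic $N\times N$ matrix $K$ and a matrix $F$ with $N$ rows, define
\[
(\nabla_KF)_{(x,y),c}=\sqrt{K_{xy}}\,(F_{xc}-F_{yc}),\qquad\dev_K(F)_{xc}=\sum_yK_{xy}|F_{xc}-F_{yc}| .
\]
The rows of $\nabla_KF$ are indexed by pairs. Since $\sum_{x,y}K_{xy}(v_x-v_y)^2\le4\|v\|_2^2$, we have $\|\nabla_KF\|\le2\|F\|$.

\begin{defn}[Smoother]
A doubly stochastic matrix $K$ indexed by $V_a$ is a \emph{smoother} for $V_a$ if
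\[
\sum_x\max_yK_{xy}\le5N/m\qquad\text{and}\qquad\|\nabla_KM[V_a]\|\le5m .
\]
\end{defn}

Roughly, a smoother averages over $m$ vertices at a time, and only mixes vertices with similar rows. We measure entrywise errors in the norm
\[
\|F\|_\diamond=\max_{S,T\ne\emptyset}\ \frac1{|S|+|T|}\sum_{x\in S,\,c\in T}|F_{xc}| .
\]
This norm is monotone in $|F|$. It is invariant under transposition and under permutations of rows or columns. By Birkhoff's theorem, it does not increase under multiplication by a doubly stochastic matrix. It is bounded by the largest row sum of $|F|$. It is also bounded by the operator norm of $|F|$, and hence by the Frobenius norm of $F$. Finally, $\|F\|_1\le2N\|F\|_\diamond$.

\begin{algorithm}[ht]
\caption{Ordering by Exclusion}\label{alg:order}
\begin{algorithmic}[1]
\Statex \textbf{input:} The matrix $M$ and the parameter $\rho$.
\Statex \textbf{output:} An ordering $\sigma$ of $V_2$. If any step is infeasible, return the index order.
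\State Find a smoother $K$ for $V_1$ using only $M[V_1]$, and a smoother $L$ for $V_2$ using only $M[V_2]$.
\State Set $\bar M=M[V_2,V_1]K^\top$. For $x\in V_2$, set
\[
W_x={\rm diag}\big(\sqrt{L_{xy}}\big)_{y\in V_2},\qquad b_x=\max_yL_{xy},\qquad\eta_x=C_1m\sqrt{(1+mb_x)/N}.
\]
\State Find $Z\in[0,1]^{V_2\times V_1}$ that minimizes $\|\dev_L(Z)\|_\diamond$, up to an additive error of $1$, subject to $\|W_x(\bar M-Z)\|\le\eta_x$ for all $x\in V_2$. Set
\[
D=\dev_L(Z),\qquad Z^-=Z-4D,\qquad r_x=C_2\big(\|D_x\|_1+\sqrt N\eta_x\big)\log(N)^2 .
\]
\State For distinct $x,y,z\in V_2$, say that $\{x,z\}$ \emph{excludes} $y$ if some $S\subset V_1$ satisfies
\begin{equation}\label{eq:exclude}
\sum_{c\in S}\big(Z^-_{xc}\wedge Z^-_{zc}-Z_{yc}\big)>r_y+6(\eta_x+\eta_z)\sqrt{|S|}.
\end{equation}
\State Find a tournament on $V_2$ that has no path $x\to y\to z$ for which $\{x,z\}$ excludes $y$.
\State Order $V_2$ recursively. In a current set of size $s$, choose a pivot $p$ uniformly among the vertices whose in-degree and out-degree within the set are both less than $7s/8$. Place its in-neighbors before $p$ and its out-neighbors after $p$. Recurse on both parts, and return the resulting ordering $\sigma$.
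\end{algorithmic}
\end{algorithm}

In any tournament, at most $2d+1$ vertices have out-degree at most $d$, for $d\ge0$. The same holds for in-degrees. So at least half of the current set is eligible in Step 6.

\begin{remark}[Running Time]\label{rem:time}
Steps 1 and 3 are convex programs over polytopes, and can be solved by the ellipsoid method \cite{GLS}. The norm $\|\cdot\|_\diamond$ and a subgradient are computed by finding a densest subgraph \cite{Gol}. The feasible points constructed below satisfy the norm constraints with a constant factor to spare, so finite precision is enough. In Step 4, the best $S$ of each size is found by sorting. Step 5 asks for signs $T(x,y)=-T(y,x)$ with $T(y,x)=T(y,z)$ whenever $\{x,z\}$ excludes $y$. This is a linear system over the field with two elements. Thus the algorithm runs in polynomial time.
\end{remark}

\subsection{Analysis of the Constraints}

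Write $\bar P=P[V_2,V_1]K^\top$. We show that Steps 1--5 succeed. The argument has two main parts.
\begin{itemize}
\item \textbf{Averaging columns is harmless.} Although $K$ may mix distant vertices, every pair of rows of $\bar P$ still satisfies the Robinson inequalities, up to a small total error (Lemma~\ref{lem:key}).
\item \textbf{Averaging rows has a visible cost.} The row $Z_x$ may be a poor estimate of $\bar P_x$. It is nevertheless close to \emph{some} row $\bar P_{\varphi(x)}$, with an error bound that the algorithm knows (Lemma~\ref{lem:rep}).
\end{itemize}
Sorting the vertices by the true positions of the $\varphi(x)$ then satisfies every constraint.

\subsubsection{Deferred Estimates}

Let $\mathcal A_1$ be the event that $\|E[V_1]\|\le m$ and $\|E[V_2]\|\le m$, and that the empirical distributions of the positions in $V_1$ and $V_2$ have Kolmogorov distance at most $m/N$. By \eqref{eq:bern} and the DKW inequality, $\mathcal A_1$ has probability $1-O(N^{-10})$.

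\begin{lemma}\label{lem:smoother}
On $\mathcal A_1$, each of $V_1,V_2$ has a smoother. Moreover, every smoother $K$ for $V_a$ satisfies
\[
\|\nabla_KP[V_a]\|\le7m\qquad\text{and}\qquad\|\dev_K(P[V_a])\|_\diamond=O(m\log N).
\]
\end{lemma}

\begin{proof}
List the rows of $P[V_a]$ in the true order. Each column is unimodal, so the $\ell^1$ distances between consecutive rows sum to at most $2N$. Cut the list greedily into blocks that have at most $m$ rows, and within which these distances sum to at most $m$. There are at most $N/m+2N/m+1\le4N/m$ blocks. Let $K$ average uniformly within blocks. Then $\sum_x\max_yK_{xy}$ is the number of blocks.

Let $o_I(c)$ be the oscillation of column $c$ on block $I$. We have $\sum_co_I(c)\le m$ and $\sum_Io_I(c)\le2$. By Cauchy--Schwarz,
\[
\|\nabla_KP[V_a]f\|_2^2\le\sum_I|I|\Big(\sum_co_I(c)|f_c|\Big)^2\le m^2\sum_I\sum_co_I(c)f_c^2\le2m^2\|f\|_2^2 .
\]
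Since $\|\nabla_KE[V_a]\|\le2m$, we get $\|\nabla_KM[V_a]\|\le4m$. So $K$ is a smoother.

Now let $K$ be any smoother, and put $F=\nabla_KP[V_a]$. The same noise bound gives $\|F\|\le7m$. For $x\prec y$, the function $c\mapsto P_{xc}-P_{yc}$ is nonnegative up to $x$, nonincreasing between $x$ and $y$, and nonpositive from $y$ on. So each row of $F$ changes sign at most once. Up to the signs of its rows, $|F|$ therefore equals $2F'-F$, where $F'$ keeps an initial segment of each row of $F$ and is zero elsewhere.

Split each initial segment into dyadic intervals of distinct lengths. This writes $F'$ as a sum of $O(\log N)$ matrices, one for each length. After permuting rows, each of them is block diagonal, and its blocks are submatrices of $F$. Hence $|F|$ has operator norm $O(m\log N)$. Finally,
\[
\dev_K(P[V_a])_x=\sum_y\sqrt{K_{xy}}\,|F|_{(x,y)} .
\]
This is multiplication of $|F|$ by a matrix with orthonormal rows, which cannot increase the operator norm.
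\end{proof}

\begin{lemma}\label{lem:key}
On $\mathcal A_1$, there is $\tau=O(m\log N)$ such that all $x\preceq y$ in $V_2$ satisfy
\[
\sum_{c\in V_1,\ c\succ y}(\bar P_{xc}-\bar P_{yc})_+\le\tau\qquad\text{and}\qquad\sum_{c\in V_1,\ c\prec x}(\bar P_{yc}-\bar P_{xc})_+\le\tau .
\]
\end{lemma}

\begin{proof}
By symmetry it suffices to prove the first bound. For $s\in V_1$, put
\[
a(s)=(P_{xs}-P_{ys})_+,\qquad\omega(s)=\sum_{c\succ y}K_{cs}\in[0,1].
\]
The sum to be bounded is at most $\sum_s\omega(s)a(s)$. Note that $a(s)>0$ forces $s\prec y$.

Consider the vertices with $a(s)>0$ on one fixed side of $x$. List them as $s_1,s_2,\dots$ by increasing distance from $x$. If $s'$ comes before $s$ in this list and $c\succ y$, then \eqref{eq:rob} gives $P_{s's}\ge P_{xs}$ and $P_{cs}\le P_{ys}$. Therefore
\begin{equation}\label{eq:witness}
P_{s's}-P_{cs}\ge a(s).
\end{equation}
Let $S'$ and $S$ be parts of the list, with all of $S'$ before all of $S$. Multiply \eqref{eq:witness} by $K_{cs'}\omega(s)$, and sum over $c\succ y$, $s'\in S'$ and $s\in S$. The left side becomes a bilinear form in $\nabla_KP[V_1]$, whose two vectors have squared norms $\omega(S')$ and at most $\omega(S)$. By Lemma~\ref{lem:smoother},
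\begin{equation}\label{eq:hardy}
\omega(S')\sum_{s\in S}\omega(s)a(s)\le7m\sqrt{\omega(S')\,\omega(S)} .
\end{equation}

Let $\Omega_i=\omega(s_1)+\dots+\omega(s_i)$. The vertices with $\Omega_i\le2$ contribute at most $2$. For $j\ge1$, take $S=\{s_i:2^j<\Omega_i\le2^{j+1}\}$ and $S'=\{s_i:\Omega_i\le2^j\}$. If $S$ is nonempty, then $\omega(S')\ge2^j-1$ and $\omega(S)\le2^j+1$. By \eqref{eq:hardy}, the set $S$ contributes at most $7\sqrt3\,m$. Summing over the $O(\log N)$ values of $j$ and the two sides of $x$ proves the bound.
\end{proof}

Let $\mathcal A_2$ be the event that $\mathcal A_1$ holds and that $\|W_x(\bar M-\bar P)\|\le\eta_x/2$ for all $x\in V_2$.

\begin{lemma}\label{lem:noise}
The event $\mathcal A_2$ has probability $1-O(N^{-10})$. On this event, $\bar P$ is feasible in Step 3, and
\begin{equation}\label{eq:eta}
\|W_x(Z-\bar P)\|\le2\eta_x\ \text{ for all }x,\qquad\sum_x\eta_x^2=O(m^2).
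\end{equation}
\end{lemma}

\begin{proof}
Condition on the positions and on the edges inside $V_1$ and inside $V_2$, assuming that $\mathcal A_1$ holds. This fixes $K$ and $L$. The matrix
\[
W_x(\bar M-\bar P)=\sum_{y\in V_2,\ s\in V_1}E_{ys}\sqrt{L_{xy}}\;\mathbf e_y(K\mathbf e_s)^\top
\]
is then a sum of independent centered matrices, each of norm at most $\sqrt{b_x}/\rho$. We have $\|K\|\le1$ and $\sum_{c,s}K_{cs}^2\le5N/m\le5m$. So the two variance terms in \eqref{eq:bern} are at most $5mb_x/\rho$ and $1/\rho$. Using $\log(N)/\rho\le m^2/N$ and $m\le N$, the bound in \eqref{eq:bern} is
\[
O\Big(m\sqrt{(1+mb_x)/N}+\sqrt{b_x}\,m^2/N\Big)=O\Big(m\sqrt{(1+mb_x)/N}\Big).
\]
This is at most $\eta_x/2$ when $C_1$ is large. A union bound over $x$ gives the probability estimate. The triangle inequality and $\sum_xb_x\le5N/m$ give \eqref{eq:eta}.
\end{proof}

For the rest of the section we work on $\mathcal A_2$.

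\begin{lemma}\label{lem:rep}
For each $x\in V_2$ there is a vertex $\varphi(x)\in V_2$ such that
\begin{equation}\label{eq:rep1}
\|\bar P_{\varphi(x)}-Z_x\|_1\le r_x-6\tau
\end{equation}
and, for all $S\subset V_1$,
\begin{equation}\label{eq:rep2}
\sum_{c\in S}\big(Z^-_{xc}-\bar P_{\varphi(x)c}\big)_+\le2\tau+6\eta_x\sqrt{|S|}.
\end{equation}
\end{lemma}

\begin{proof}
Let $y(q)$, for $q\in[0,1)$, be the quantile function of the probability vector $L_x$ in the true order. Put $F(q)=\bar P_{y(q)}-Z_x$. Write $F(q)=(Z_{y(q)}-Z_x)+(\bar P_{y(q)}-Z_{y(q)})$ and use \eqref{eq:eta}. For every $f\in[-1,1]^{V_1}$, this gives
\begin{equation}\label{eq:beta}
\int_0^1|\langle F(q),f\rangle|\,dq\le\beta:=\|D_x\|_1+2\sqrt N\eta_x .
\end{equation}
Note that $\beta\ge m$. We first upgrade \eqref{eq:beta} to
\begin{equation}\label{eq:radius}
\int_0^1\|F(q)\|_1\,dq=O\big(\beta\log(N)^2\big).
\end{equation}

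For a dyadic interval $I\subset[0,1)$, let $F_I$ be the average of $F$ over $I$. Let $H_I=(F_{I^-}-F_{I^+})/2$, where $I^-$ and $I^+$ are the left and right halves of $I$. Fix $j\ge0$, and let $I$ range over the dyadic intervals of length $2^{-j}$. By \eqref{eq:beta},
\begin{equation}\label{eq:haar}
2^{-j}\sum_I|\langle H_I,f\rangle|\le\beta\qquad\text{for all }f\in[-1,1]^{V_1}.
\end{equation}
Split $V_1$ into three intervals of the true order. The interval $J_I^{\rm l}$ lies before all values of $y$ on $I$, the interval $J_I^{\rm r}$ lies after them, and $J_I$ is the rest. By Lemma~\ref{lem:key}, the positive part of $H_I$ has sum at most $\tau/2$ on $J_I^{\rm r}$. Its negative part has sum at most $\tau/2$ on $J_I^{\rm l}$. Hence
\begin{equation}\label{eq:three}
\|H_I\|_1\le\|H_I\one_{J_I}\|_1+|\langle H_I,\one_{J_I^{\rm l}}\rangle|+|\langle H_I,\one_{J_I^{\rm r}}\rangle|+2\tau .
\end{equation}

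We bound the average of each term using random test vectors. For independent signs $\xi_i$, recall that $\E|\sum_i\xi_ia_i|\ge\max_i|a_i|$. The sets $J_I$ are disjoint, so we may apply \eqref{eq:haar} to $f=\sum_I\xi_I\,{\rm sign}(H_I)\one_{J_I}$. This gives
\[
2^{-j}\sum_I\|H_I\one_{J_I}\|_1\le\beta .
\]
Next let $J$ range over the dyadic intervals of $V_1$ of one fixed length, and apply \eqref{eq:haar} to $f=\sum_J\xi_J\one_J$. This gives
\[
2^{-j}\sum_I\max_J|\langle H_I,\one_J\rangle|\le\beta .
\]
Every interval of $V_1$ is a disjoint union of dyadic intervals, with at most two of each length. So \eqref{eq:three} yields
\[
2^{-j}\sum_I\|H_I\|_1=O(\beta\log N+\tau)=O(\beta\log N).
\]

Let $j_0=\lceil2\log_2N\rceil$. The averages of $F$ at level $j_0$ are obtained from $F_{[0,1)}$ by adding one term $\pm H_I$ at each level $j<j_0$. Also, $\|F_{[0,1)}\|_1\le\beta$ by \eqref{eq:beta}. The function $F$ is constant on all but at most $N$ intervals of level $j_0$. Replacing $F$ by its averages at that level therefore changes the integral in \eqref{eq:radius} by at most $N^22^{-j_0}\le1$. This proves \eqref{eq:radius}.

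Choose $q\in[1/4,3/4)$ for which $\|F(q)\|_1$ is at most twice the integral in \eqref{eq:radius}, and set $\varphi(x)=y(q)$. Since $\tau=O(\beta\log N)$, inequality \eqref{eq:rep1} holds when $C_2$ is large.

For \eqref{eq:rep2}, let $\lambda$ be the law of $y(\cdot)$ on $[0,1/4)$. Then $\lambda\le4L_x$, and so
\[
F_{[0,1/4)}\ge\zeta-4D_x,\qquad\text{where }\zeta=\sum_y\lambda_y(\bar P_y-Z_y).
\]
Since $\sum_y\lambda_y^2/L_{xy}\le4$, the bound \eqref{eq:eta} gives $\|\zeta\|_2\le4\eta_x$. By Lemma~\ref{lem:key}, the vector $(F_{[0,1/4)}-F(q))_+$ has sum at most $\tau$ over $c\succ\varphi(x)$. Thus the set $S^+=\{c\in S:c\succ\varphi(x)\}$ contributes at most $\tau+4\eta_x\sqrt{|S^+|}$ to \eqref{eq:rep2}. The rest of $S$ is handled in the same way, using $[3/4,1)$. Adding the two bounds and using $4\sqrt2\le6$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:feasible}
Step 5 of Algorithm~\ref{alg:order} is feasible.
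\end{lemma}

\begin{proof}
Suppose that $\varphi(x)\preceq\varphi(y)\preceq\varphi(z)$. Lemma~\ref{lem:key}, applied on each side of $\varphi(y)$, gives
\[
\big\|(\bar P_{\varphi(x)}\wedge\bar P_{\varphi(z)}-\bar P_{\varphi(y)})_+\big\|_1\le2\tau .
\]
Combine this with \eqref{eq:rep2} for $x$ and $z$, and with \eqref{eq:rep1} for $y$. It follows that \eqref{eq:exclude} fails for every $S$. So sorting $V_2$ by the true positions of the $\varphi(x)$, with ties broken arbitrarily, gives a valid transitive tournament.
\end{proof}

\subsection{From a Tournament to an Ordering}

The tournament found in Step 5 need not be transitive or resemble the true order. We now show that every valid tournament leads to a good fit.

From here on, we identify each column $c\in V_1$ with the vertex $\tilde c\in V_2$ that has the same true rank within its half. This identification is used only in the analysis. It lets us define
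\[
\Delta=|Z-R|+4D,\qquad e_x=r_x+\|\Delta_x\|_1+6\sqrt N\eta_x .
\]
Note that $e_x\ge m\log N$.

\begin{lemma}\label{lem:accuracy}
We have $\|\Delta\|_\diamond=O(m\log N)$ and $\sum_xe_x=O(Nm\log(N)^3)$.
\end{lemma}

\begin{proof}
Call a matrix \emph{small} if its $\diamond$-norm is $O(m\log N)$. Identifying columns by rank, set
\[
\Xi=|P[V_2,V_1]-P[V_2]|,\qquad\Xi'=|P[V_1,V_2]-P[V_1]| .
\]
By \eqref{eq:mono} and the definition of $\mathcal A_1$, both matrices have row sums at most $2m$. So both are small. The triangle inequality gives
\begin{align*}
\dev_L(\bar P)&\le\big(\dev_L(P[V_2])+\Xi+L\Xi\big)K^\top,\\
|\bar P-R|&\le\big(\dev_K(P[V_1])+\Xi'+K\Xi'\big)^\top+\Xi .
\end{align*}
By Lemma~\ref{lem:smoother}, both left sides are small. Since $\bar P$ is feasible in Step 3, the matrix $D$ is small too. Next,
\[
|Z-\bar P|\le D+\dev_L(\bar P)+|L(Z-\bar P)| .
\]
By \eqref{eq:eta}, row $x$ of $L(Z-\bar P)$ has Euclidean norm at most $2\eta_x$. So this matrix has Frobenius norm $O(m)$, and $\Delta$ is small. The second claim follows from $4\|D\|_1\le\|\Delta\|_1\le2N\|\Delta\|_\diamond$ and $\sum_x\sqrt N\eta_x=O(Nm)$.
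\end{proof}

\begin{lemma}\label{lem:tournament}
The tournament found in Step 5 satisfies
\begin{align}
\|(R_x\wedge R_z-R_y)_+\|_1&\le e_x+e_y+e_z&&\text{whenever }x\to y\to z,\label{eq:triple}\\
\sum_{c:\,c\to y}(R_{zc}-R_{yc})_+&=O\big((e_y+e_z)\log N\big)&&\text{whenever }y\to z.\label{eq:pair}
\end{align}
The same bounds hold with all arrows reversed.
\end{lemma}

\begin{proof}
If $x\to y\to z$, then \eqref{eq:exclude} fails for every set of columns. We also have $R\le Z^-+\Delta$ and $R\ge Z-\Delta$. Given $S$, apply these facts to the subset of $S$ on which $R_x\wedge R_z>R_y$. We obtain
\begin{equation}\label{eq:local}
\sum_{c\in S}(R_{xc}\wedge R_{zc}-R_{yc})_+\le\sum_{c\in S}\Delta_{xc}+6\eta_x\sqrt{|S|}+e_y+e_z .
\end{equation}
Taking $S$ to be all columns gives \eqref{eq:triple}.

Now let $y\to z$. Consider the vertices $c\to y$ on one fixed side of $z$ in the true order. List them as $c_1,c_2,\dots$ by increasing distance from $z$, and let $S_j=\{c_i:2^j\le i<2^{j+1}\}$. The set $S_0$ contributes at most $1$ to \eqref{eq:pair}.

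Suppose that $j\ge1$ and $S_j\ne\emptyset$. Every $x\in S_{j-1}$ satisfies $x\to y\to z$. It also satisfies $R_{xc}\ge R_{zc}$ for all $c\in S_j$, by \eqref{eq:rob}. So the left side of \eqref{eq:local}, with $S=S_j$, is exactly the contribution of $S_j$ to \eqref{eq:pair}. Average \eqref{eq:local} over $x\in S_{j-1}$. Since $|S_j|\le2|S_{j-1}|$, this contribution is at most
\[
3\|\Delta\|_\diamond+6\sqrt2\Big(\sum_x\eta_x^2\Big)^{1/2}+e_y+e_z=O(e_y+e_z).
\]
Summing over $j$ and over both sides of $z$ proves \eqref{eq:pair}. The reversed tournament is also valid in Step 5, which gives the last claim.
\end{proof}

We can now prove the guarantee for Algorithm~\ref{alg:order}.

\begin{theorem}\label{thm:order}
Let $w\in\cR$ and $n\rho\ge\log(n)^2$, with $n$ sufficiently large. With probability $1-O(n^{-10})$ over the positions and the graph, the output of Algorithm~\ref{alg:order} satisfies
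\[
\E_{\rm piv}\min_{Q\in\cR_\sigma}\frac{\|P[V_2]-Q\|_1}{N^2}=O\Big(\frac{\log(n)^{13/2}}{\sqrt{n\rho}}\Big),
\]
where $\E_{\rm piv}$ is the expectation over the pivots in Step 6.
\end{theorem}

\begin{proof}
We work on $\mathcal A_2$, and write $<$ for the order $\sigma$. Step 6 builds a binary search tree with at most $h=O(\log N)$ levels. Let $\Anc(x)$ consist of $x$ and its ancestors. Call two vertices \emph{related} if one is an ancestor of the other. For related vertices, $x<y$ is equivalent to $x\to y$.

We first bound the violations between related vertices. For related $x<y$, define
\[
v_c\{x,y\}=\one_{\{c<x\}}(R_{yc}-R_{xc})_+ .
\]
Each $c<x$ is either an ancestor of $x$, or lies in the left subtree of some $q\in\Anc(x)$ with $q\le x$. In the second case $c\to q$. For $q=x$, these columns are controlled by \eqref{eq:pair}. If $q<x$, then $q,x,y$ are pairwise related, so $q\to x\to y$ and $q\to y$. We then apply \eqref{eq:pair} and \eqref{eq:triple} to the two terms in
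\[
(R_{yc}-R_{xc})_+\le(R_{yc}-R_{qc})_++(R_{qc}\wedge R_{yc}-R_{xc})_+ .
\]
Each ancestor of $x$ contributes at most $1$. Altogether,
\[
\sum_cv_c\{x,y\}=O(\log N)\sum_{q\in\Anc(x)}(e_q+e_x+e_y).
\]

Set
\[
a_c(x)=\sum_{p\in\Anc(x)\setminus\{x\}}v_c\{x,p\},\qquad\bar e_x=\sum_{q\in\Anc(x)}e_q .
\]
The previous bound gives $\sum_ca_c(x)=O(\log N)(h\bar e_x+h^2e_x)$. Each pivot is uniform on at least half of its current set. So each level of the tree contributes at most $2\sum_xe_x$ to $\E_{\rm piv}\sum_x\bar e_x$. By Lemma~\ref{lem:accuracy},
\begin{equation}\label{eq:total}
\E_{\rm piv}\sum_{c,x}a_c(x)=O(h^2\log N)\sum_xe_x=O\big(Nm\log(N)^6\big).
\end{equation}

We next build monotone approximations. Let $c<x<y$. The lowest common ancestor $p$ of $x$ and $y$ satisfies $x\le p\le y$. Hence
\[
R_{yc}-R_{xc}=(R_{yc}-R_{pc})+(R_{pc}-R_{xc})\le a_c(y)+a_c(x).
\]
It follows that the function
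\[
y\mapsto1\wedge\min_{c<x\le y}\big(R_{xc}+a_c(x)\big)
\]
is nonincreasing on $\{y>c\}$ and differs from $R_{yc}$ by at most $a_c(y)$.

Define $F_{cy}=R_{cy}$ for $c<y$, and $F_{cy}=1$ otherwise. We have found a $[0,1]$-valued matrix $F^{(1)}$ with nonincreasing rows, for which $\E_{\rm piv}\|F-F^{(1)}\|_1$ is bounded by \eqref{eq:total}. Reversing the arrows and using the symmetry of $R$ gives a matrix $F^{(2)}$ with nondecreasing columns and the same bound. Lemma~\ref{lem:sort} combines them into one matrix with both properties. Reflect its upper triangle and set the diagonal to $1$. The result is a matrix $Q\in\cR_\sigma$ with $\E_{\rm piv}\|R-Q\|_1=O(Nm\log(N)^6)$. Substituting the value of $m$ proves the theorem.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{A Test With Optimal Separation}

The first test compares $\dc(M,\cC)$ with a threshold. It also allows the null hypothesis to hold only approximately.

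\begin{theorem}\label{thm:test}
Let $n,\rho,t$, the class $\cC\subset\cV_B$ and $\varepsilon_n$ be as in Theorem~\ref{thm:sampling}, and let $\varepsilon_0\ge0$. Consider the test that rejects when $\dc(M,\cC)>\varepsilon_0+\varepsilon_n$. For every graphon $w$:
\begin{enumerate}
\item if $\dc(w,\cC)\le\varepsilon_0$, it rejects with probability at most $e^{-t}$;
\item if $\dc(w,\cC)>23\varepsilon_0+46\varepsilon_n$, it accepts with probability at most $e^{-t}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The two claims follow from the two inequalities in \eqref{eq:twosided}.
\end{proof}

Taking $\cC=\cR$, $B=2$, $\varepsilon_0=0$ and $t=5$ gives part (1) of Theorem~\ref{thm:intro1}.

\subsection{A Polynomial-Time Test}

We replace the cut norm by its semidefinite relaxation. For an $N\times N$ matrix $F$, let
\[
\|F\|_{\rm sdp}=\frac1{N^2}\max\sum_{i,j}F_{ij}\langle u_i,v_j\rangle,
\]
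where the maximum is over unit vectors $u_i,v_j\in\mathbb R^{2N}$. This norm can be computed to any given precision in polynomial time. Grothendieck's inequality gives $\|F\|_\square\le\|F\|_{\rm sdp}\le2\|F\|_\square$; see \cite{AN}.

\begin{algorithm}[ht]
\caption{Robinson Goodness-of-Fit Test}\label{alg:test}
\begin{algorithmic}[1]
\Statex \textbf{input:} The graph $G$ and the parameter $\rho$.
\Statex \textbf{output:} A Robinson matrix $\hat Q$, a residual $\hat r$, and a decision.
\State Run Algorithm~\ref{alg:order} $\lceil10\log_2n\rceil$ times, with independent pivots.
\State For each resulting $\sigma$, minimize $\|M[V_2]-Q\|_{\rm sdp}$ over $Q\in\cR_\sigma$, up to an additive error of $1/n$.
\State Let $\hat Q$ be the best matrix found. Let $\hat r$ be an upper bound on $\|M[V_2]-\hat Q\|_{\rm sdp}$ that is accurate to within $1/n$.
\State Reject $H_0$ if $\hat r>\log(n)^7/\sqrt{n\rho}$.
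\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:poly}
Let $n$ exceed a universal constant, and let $\rho$ be known with $n\rho\ge\log(n)^2$. Algorithm~\ref{alg:test} runs in polynomial time and has the following properties.
\begin{enumerate}
\item If $w\in\cR$, it accepts with probability $1-O(n^{-10})$.
\item For every graphon $w$, with probability at least $1-n^{-10}$,
\[
\dc(w,\cR)\le\dc(w,\hat Q)\le23\,\hat r+O\Big(\sqrt{\log(n)/(n\rho)}\Big).
\]
\item If $\dc(w,\cR)\ge24\log(n)^7/\sqrt{n\rho}$, it rejects with probability at least $1-n^{-10}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Step 2 is a convex program, so the running time follows from Remark~\ref{rem:time}.

For (1), work on $\mathcal A_2$. By Theorem~\ref{thm:order} and Markov's inequality, each run has probability at least $1/2$ of producing an ordering with
\[
\min_{Q\in\cR_\sigma}\|P[V_2]-Q\|_\square=O\big(\log(n)^{13/2}/\sqrt{n\rho}\big).
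\]
Some run succeeds, except with probability $n^{-10}$. We also have $\|E[V_2]\|_\square\le m/N$. Therefore $\hat r=O(\log(n)^{13/2}/\sqrt{n\rho})$, which is below the threshold for large $n$.

For (2), the graph induced on $V_2$ is a sample of size $N$ from $\rho w$. Whatever happens in Algorithm~\ref{alg:order}, the matrix $\hat Q$ is Robinson in some order and $\dc(M[V_2],\hat Q)\le\hat r$. In particular, $\dc(M[V_2],\cV_2)\le\hat r$. Apply \eqref{eq:cert} with $B=2$ and $t=10\log n$, and use the triangle inequality.

Part (3) follows from (2) for large $n$.
\end{proof}

\subsection{A Matching Lower Bound}

To build an alternative, we give each vertex one of three hidden labels and make equal labels slightly less likely to be adjacent. However the three labels are arranged on a line, one of them is in the middle. This creates a dip that no unimodal row can follow.

\begin{theorem}\label{thm:lower}
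Let $\rho\in[1/n,1]$, and let $w_0\in\cR$ satisfy $\Psi:=\iint w_0(1-w_0)>0$. There is a graphon $w_1$ with
\[
\dc(w_1,\cR)\ge\frac{\Psi^2}{2000\sqrt{n\rho}},
\]
such that the laws of $G\sim\rho w_0$ and $G\sim\rho w_1$ on $n$ vertices have total variation distance at most $1/5$.
\end{theorem}

\begin{proof}
Put $\psi=w_0(1-w_0)$, $\theta=1/(3\sqrt{n\rho})$ and $k(a,a')=\one_{\{a=a'\}}-\frac13$. On $\Omega=[0,1]\times\{1,2,3\}$ with the uniform measure, define
\[
w_1\big((x,a),(x',a')\big)=w_0(x,x')-\theta\,\psi(x,x')\,k(a,a').
\]
This kernel takes values in $[0,1]$. A measure isomorphism between $\Omega$ and $[0,1]$ turns it into a graphon.

\emph{Distance to $\cR$.} Let $u\in\cR$, let $\mu$ couple $\Omega$ with $[0,1]$, and let $r=\|w_1-u\|_\square$ under $\mu$. Draw $x$ uniformly, and then draw $t_a$ from $\mu(\cdot\mid x,a)$ independently for $a=1,2,3$. Write $\omega=(x,t_1,t_2,t_3)$, and let $\omega'$ be an independent copy.

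For any rule $a=a(\omega)$ that selects a label, the law of $(x,a,t_a)$ is at most $3\mu$. So for any rules $a(\omega),a'(\omega')$ and any sets $\mathcal E,\mathcal E'$,
\begin{equation}\label{eq:select}
\Big|\E\Big[\one_{\mathcal E}(\omega)\one_{\mathcal E'}(\omega')\big(w_1((x,a),(x',a'))-u(t_a,t'_{a'})\big)\Big]\Big|\le9r .
\end{equation}
Let ${\rm lo},{\rm mid},{\rm hi}$ be the labels sorted by the values $t'_a$, with ties broken by label. Divide $[0,1]$ into $q=\lceil2/\Psi\rceil\le3/\Psi$ equal intervals. Fix a label $a$ and one such interval $I$, and consider the product event
\[
\mathcal F=\{t_a\in I\}\cap\{{\rm mid}=a,\ t'_a\text{ lies to the right of }I\}.
\]
On $\mathcal F$ we have $u(t_a,t'_{\rm hi})\le u(t_a,t'_{\rm mid})$, whereas
\[
w_1((x,a),(x',{\rm hi}))-w_1((x,a),(x',{\rm mid}))=\theta\,\psi(x,x').
\]
Two applications of \eqref{eq:select} give $\theta\,\E[\psi(x,x')\one_{\mathcal F}]\le18r$. The same bound holds when $t'_a$ lies to the left of $I$, with ${\rm lo}$ in place of ${\rm hi}$.

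These $6q$ events cover all outcomes except those in which $t_{\rm mid}$ and $t'_{\rm mid}$ lie in the same interval. Given $\omega'$, that has probability at most $3/q$. Since $\psi\le1/4$,
\[
\frac{\theta\Psi}2\le\theta\Big(\Psi-\frac3{4q}\Big)\le108\,q\,r\le\frac{324\,r}\Psi .
\]
Hence $r\ge\theta\Psi^2/648$, which gives the claimed distance.

\emph{Total variation.} Condition on the coordinates $x_1,\dots,x_n$, which have the same law in both models. Let $\mathcal L$ be the likelihood ratio, averaged over the labels. With two independent uniform labelings $a$ and $\tilde a$, its second moment under the null is
\[
\E_0\mathcal L^2=\E_{a,\tilde a}\prod_{i<j}\big(1+c_{ij}\,k(a_i,a_j)\,k(\tilde a_i,\tilde a_j)\big),\qquad c_{ij}=\frac{\rho\,\theta^2\psi^2}{w_0(1-\rho w_0)}(x_i,x_j).
\]
Here $c_{ij}=0$ if $\psi(x_i,x_j)=0$. In all cases, $0\le c_{ij}\le c:=\rho\theta^2/4=1/(36n)$.

When the product is expanded, the coefficient of each monomial in the $c_{ij}$ is a square. So replacing every $c_{ij}$ by $c$ can only increase the expectation. Let
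\[
v_i=(\mathbf e_{a_i}-\tfrac13\one)\otimes(\mathbf e_{\tilde a_i}-\tfrac13\one)\in\mathbb R^9 .
\]
These vectors are independent and centered, have norm at most $1$, and satisfy $\langle v_i,v_j\rangle=k(a_i,a_j)k(\tilde a_i,\tilde a_j)$. Let $\gamma$ be a standard Gaussian vector in $\mathbb R^9$. By Hoeffding's lemma,
\[
\E_0\mathcal L^2\le\E\,e^{\frac c2\|\sum_iv_i\|_2^2}=\E\,e^{\sqrt c\,\langle\gamma,\sum_iv_i\rangle}\le\E\,e^{cn\|\gamma\|_2^2/2}=\Big(\frac{35}{36}\Big)^{-9/2}<1.14 .
\]
The conditional total variation distance is thus at most $\frac12\sqrt{0.14}<\frac15$. Averaging over $x_1,\dots,x_n$ completes the proof.
\end{proof}

This proves part (2) of Theorem~\ref{thm:intro1}. We close with three comments on the scope of the results.
\begin{enumerate}
\item Algorithm~\ref{alg:test} is optimal only up to a power of $\log n$, and its constants are not tuned for practical use. We do not know whether the logarithms can be removed in polynomial time.
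\item Theorem~\ref{thm:test} tolerates null graphons that are only close to $\cR$. Theorem~\ref{thm:poly}(1) requires an exactly Robinson graphon. An efficient tolerant test remains to be found.
\item A violation confined to a very small region can have cut distance far below $n^{-1/2}$. Such alternatives are discussed in \cite{JLS}. Our upper bounds do not cover them, and our lower bound does not prevent a specialized test from detecting them.
\end{enumerate}

\appendix
\section{Two Auxiliary Lemmas}

The first lemma follows the decoupling and symmetrization method of Rudelson and Vershynin \cite{RV}.

\begin{lemma}\label{lem:cutsample}
Let $F$ be a kernel on a probability space with $|F|\le1$, and let $x_1,\dots,x_n$ be independent points of that space. Then $\E\|(F(x_i,x_j))_{i,j}\|_\square\le\|F\|_\square+17/\sqrt n$.
\end{lemma}

\begin{proof}
The cut norm is defined in the same way for kernels on a product of two different probability spaces. It equals $\sup_f\int|\phi_f(x)|\,dx$, where $\phi_f(x)=\int F(x,y)f(y)\,dy$. Replace the first space by a sample of $a$ independent points. By symmetrization and contraction, the expected cut norm increases by at most
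\[
2\,\E\sup_f\frac1a\sum_i\xi_i\phi_f(x_i)=2\,\E\int\Big|\frac1a\sum_i\xi_iF(x_i,y)\Big|\,dy\le\frac2{\sqrt a},
\]
where the $\xi_i$ are independent signs. Repeating this in the second variable, an $a\times b$ sample with independent row and column points has expected cut norm at most $\|F\|_\square+2/\sqrt a+2/\sqrt b$.

Let $S$ be a uniformly random subset of $[n]$. The off-diagonal part of $(F(x_i,x_j))$ is four times the average of its restrictions to $S\times S^c$. With $a=|S|$ and $b=n-a$, a nonempty restriction has expected cut norm at most
\[
\frac{ab}{n^2}\Big(\|F\|_\square+\frac2{\sqrt a}+\frac2{\sqrt b}\Big)\le\frac{\|F\|_\square}4+\frac4{\sqrt n}.
\]
The diagonal contributes at most $1/n$.
\end{proof}

The second lemma is a sorting argument familiar from monotonicity testing \cite{DGLRRS}.

\begin{lemma}\label{lem:sort}
Let $F,F^{(1)},F^{(2)}$ be $[0,1]$-valued matrices of the same size. Suppose that $F^{(1)}$ has nonincreasing rows and $F^{(2)}$ has nondecreasing columns. Then some $[0,1]$-valued matrix $F^{(3)}$ has both properties and satisfies
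\[
\|F-F^{(3)}\|_1\le2\|F-F^{(1)}\|_1+\|F-F^{(2)}\|_1 .
\]
\end{lemma}

\begin{proof}
Obtain $F^{(3)}$ by sorting each row of $F^{(2)}$ into nonincreasing order. Sorting preserves entrywise inequalities between rows, so the columns remain nondecreasing. Sorting is also a contraction in $\ell^1$, and it fixes $F^{(1)}$. Hence $\|F^{(3)}-F^{(1)}\|_1\le\|F^{(2)}-F^{(1)}\|_1$, and the triangle inequality gives the claim.
\end{proof}

\end{document}
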